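# Hardness and Tractability of POMDPs with Partial Online State Information When Queries Can Be Saved

Claude

*Autonomous unpublished manuscript*

## Abstract

In a POMDP with partial online state information (OSI), the state is a vector of $d$ sub-states, and the agent queries some of them at each step. Shi, Liang and Shroff showed that a fixed allowance of fewer than $d$ queries per step leaves learning exponentially hard in the horizon $H$. We study how far this hardness extends when unused queries can be saved. The agent stores up to $C$ queries, gains $\rho\le C$ per step, and competes with the best policy under the same budget.

If $C+\rho\le 2d-2$ and sub-states take at least four values (two suffice when $\rho=0$), then finding an $\epsilon$-optimal policy with $A$ actions requires $\Omega(A^{H-1}/\epsilon^2)$ episodes. This includes budgets that let the agent see the whole state at every other step. If $C+\rho\ge 2d-1$, then $\tilde O(\mathrm{poly}(S,H)A^2/\epsilon^2)$ episodes suffice for arbitrary transitions, where $S$ is the number of state vectors and computation is unrestricted. Tractability thus begins one query before two consecutive states can be observed. We also determine the exact exponent of $A$ whenever $C+\rho\ge2d-1$.

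## 1 Introduction

An agent that controls a system with many components can rarely inspect them all. Shi et al. (2023) model this as a partially observable Markov decision process (POMDP) with **partial online state information (OSI)**. The state has $d$ sub-states, and the agent chooses $\tilde d$ of them to read before each action. For every $\tilde d<d$, they prove that learning can require a number of episodes exponential in the horizon. Their positive results need independent sub-states or additional revealing observations.

Exponential hardness is the usual situation in POMDPs (Krishnamurthy et al., 2016). One way around it is to assume that observations statistically determine the latent state (Liu et al., 2022). Another is to leave the transitions arbitrary and supply exact states in hindsight (Lee et al., 2023), for a price (Nam et al., 2021), or at random times (M. Chen et al., 2023). In the latter models the learner sees pairs of consecutive states, so it can estimate transitions directly. Appendix A discusses more related work.

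There is a wide gap between never seeing a whole state and seeing two in a row. Energy is one of the reasons Shi et al. give for limiting queries, and energy can be stored. A sensor that idles for a while can afford to read the whole state, though perhaps not twice in succession. This leads to our question.

**If queries can be saved, how large can the budget be before the exponential lower bound fails?**

**Our Contributions:** Let the agent store at most $C$ queries and gain $\rho\le C$ per step. The original model is $C=\rho=\tilde d$, and $\rho=0$ is a budget per episode. In two consecutive steps the agent can read at most $C+\rho$ sub-states. Our results are governed by this number.

| Budget | Alphabet size | Episodes needed |
|---|---|---|
| $C+\rho\le 2d-2$ | $\ge4$ (or $\ge2$ if $\rho=0$) | $\Omega(A^{H-1}/\epsilon^2)$ |
| $C+\rho=2d-1$ and $\rho\ge1$ | $\ge2$ | $A^2/\epsilon^2$ |
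| $C=2d-1$ and $\rho=0$ | $\ge2$ | $A/\epsilon^2$ |
| $C+\rho\ge 2d$ | $\ge2$ | $A/\epsilon^2$ |

The last three rows are tight up to $\mathrm{poly}(S,H)$ and logarithmic factors.

**First,** Theorem 1 extends the **exponential lower bound** to agents that can read the whole state at any step they choose. Such an agent solves the earlier hard instances one step at a time. Our instance hides the correlation between the two ends of an episode, which no single state reveals.

**Second,** Theorem 2 shows that the extension is **the largest possible** for the alphabets in the first row. At $C+\rho=2d-1$, every model is learnable with a number of episodes polynomial in $S,A,H$ and $1/\epsilon$, although the transitions need not be identifiable.

**Third,** the two theorems give the **exact dependence on the number of actions** at and above the threshold. It is quadratic at the threshold when $\rho\ge1$, and linear otherwise.

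## 2 Problem Formulation

### 2.1 The Episodic POMDP with Saved Queries

The state space is $\Sigma^d$, where $d\ge2$ and $\Sigma$ is a finite alphabet with $|\Sigma|\ge2$. Put $S=|\Sigma|^d$. There are $A\ge2$ actions and $H\ge3$ steps. A *model* $P$ consists of an initial distribution $P_0$ and kernels $P_h(s'|s,a)$ for $1\le h<H$. The model is unknown.

The budget is given by integers $C\ge1$ and $0\le\rho\le C$. Every episode starts at *level* $\ell_1=C$. At step $h$:

1. The agent chooses $I_h\subseteq[d]$ with $|I_h|\le\ell_h$ and observes the sub-states $o_h=s_h|_{I_h}$.
2. It takes an action $a_h$ and receives the reward $r_h(I_h,o_h,a_h)\in[0,1]$. The function $r_h$ is known.
3. The state moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h)$, and the level becomes
$$\ell_{h+1}=\min\{C,\ \ell_h-|I_h|+\rho\}.\tag{1}$$

We call the query $I_h=[d]$ a *full look*. By (1), starting at a higher level or querying less never lowers a later level.

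**Motivating example:** A radio spends one unit of energy for each channel it probes. Its battery holds $C$ units, and it harvests $\rho$ units per slot.

### 2.2 Performance Metric

A policy draws a seed from a finite set and then acts deterministically. It must respect the budget on every observation sequence. Its *history* $u_h$ consists of the seed and everything up to and including $o_h$. Thus $u_h$ determines $a_h$, $I_{h+1}$, and all levels up to $\ell_{h+2}$.

Let $V_P^\pi$ be the expected total reward. A policy is $\epsilon$-optimal if $V_P^\pi\ge\max_{\pi'}V_P^{\pi'}-\epsilon$. The same budget applies during learning and to the policies in this maximum.

## 3 Limits of Occasional Full OSI: A Stronger Lower Bound

**Theorem 1. (Lower bounds)** *Let $0<\epsilon\le1/20$. There is a reward function for which any learner that outputs an $\epsilon$-optimal policy with probability at least $2/3$ under every model needs at least $A^\chi/(1800\epsilon^2)$ episodes, with $\chi$ as follows.*

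*(i) If $C+\rho\le2d-2$ and $|\Sigma|\ge4$, then $\chi=H-1$. For $|\Sigma|\in\{2,3\}$, the same holds if $C<d$ or $C+2\rho\le2d-2$.*

*(ii) If $C+\rho=2d-1$ and $\rho\ge1$, then $\chi=2$.*

*(iii) For every budget, the bound holds with $\chi=1$.*

The case $C=\rho<d$ is the hardness result of Shi et al. The new range in (i) is $C\ge d$. For example, take $d\ge4$, $|\Sigma|\ge4$, $C=d$ and $\rho=d-2$. The agent can take a full look at every other step, and it still needs exponentially many episodes.

**Remark 1.** *For fixed $S$ and $H$, the exponent $H-1$ is optimal. One can estimate the observation probabilities of each of the at most $2^{dH}A^{H-1}$ feasible open-loop sequences to accuracy $\epsilon/(2HS^H)$. These estimates give the value of every deterministic policy to accuracy $\epsilon/2$.*

### 3.1 Main Ideas Behind Theorem 1

We describe the case $d\le C\le 2d-2-\rho$. The complete proof is in Appendix B.

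**Idea I (A lock that carries a random sign):** Every state is uniformly distributed, whatever fixed action sequence is played. A secret action sequence carries a sign from the first state to the last, storing it as a parity of all $d$ sub-states. A wrong action replaces it with a fresh sign. To test part of the sequence, the learner must therefore read the sign both before and after that part.

**Idea II (A cost for following the sign):** At each intermediate step, the sign is multiplied by a key held in $\rho$ sub-states. Following it uses up the agent's entire income of queries.

**Idea III (Cheaper ends):** The sign can be read more cheaply at the first and last steps. The optimal policy can just afford both ends and all the keys. Moving either reading to an intermediate step exceeds the budget.

## 4 Tractability from $2d-1$ Queries in Two Steps

Suppose now that $C+\rho\ge2d-1$, which implies $C\ge d$. We call the budget *critical* if $C+\rho=2d-1$. Under a critical budget, a correlation between the parities of two consecutive, otherwise uniform states is invisible. The transitions therefore cannot always be estimated. Our algorithm rests on three ideas.

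**Idea I (Test each transition from one side):** Consider the transition from step $h$ to step $h+1$ along a policy.

- If $\ell_{h+1}\ge d$, the learner can keep the policy's *past* and take a full look after the transition.
- If $\ell_{h+1}\le d-1$, a learner arriving at level $C$ can take a full look before the transition and keep the policy's *future*. It still has $d-1$ queries at step $h+1$.

When $C+\rho=2d-2$, neither test is available at $\ell_{h+1}=d-1$. The hard instance keeps the optimal policy at exactly this level.

**Idea II (Save queries by guessing):** Call step $h$ *ready* if $\ell_h\ge C':=\min\{C,2d\}$. A learner can arrive ready by guessing the answers to its last $C'$ queries. All guesses are right with probability at least $S^{-2}$.

**Idea III (Keep errors additive):** The two kinds of transition may alternate many times. We cut each trajectory just before every transition of the second kind. Within each piece, we compare the estimated and true transitions from right to left. Discarding poorly explored states keeps the errors from compounding across pieces.

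Algorithm 1 maintains a set $\mathcal V$ of plausible models and a set $\mathcal R$ of policies for reaching states. To *measure* an experiment is to run it repeatedly and delete the models that mispredict its output distribution. To *enroll* a policy is to add it to $\mathcal R$ and measure its roll-in experiments. Appendices C.1 and C.2 specify these operations. Write
$$m_Q^\sigma(h,s)=\Pr\nolimits_Q^\sigma(\text{step }h\text{ is ready},\ s_h=s).$$

---

**Algorithm 1** Optimism with Two-Sided Tests

**Parameters:** $\Lambda=dHS^2$, $\ \eta=\epsilon/(2400\Lambda^2H^4S^5)$, $\ T=\lceil3HS^2\log_2(S/\eta)\rceil$.

**Initialization:** Let $\mathcal V$ contain all models. Measure $s_1$ by a full look. Enroll any deterministic policy.

**For** $t=1,\dots,T$:

- *Step 1.* Choose $Q\in\mathcal V$ and a deterministic policy $\pi^t$ that jointly maximize $V_Q^{\pi^t}$.
- *Step 2.* For each $(h,s)$, let $w_h(s)=\max_{\sigma\in\mathcal R}m_Q^\sigma(h,s)$, attained by $\sigma_{h,s}$.
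- *Step 3.* Let $G_0$ be the sure event. For $h=1,\dots,H$, set
$$g_h(s)=\max_\pi\Pr\nolimits_Q^\pi(G_{h-1},\ \text{step }h\text{ is ready},\ s_h=s),$$
attained by a deterministic policy $\pi_{h,s}$. Then set
$$U_h=\{s:g_h(s)>4w_h(s)\},\qquad G_h=G_{h-1}\cap\{s_h\notin U_h\}.$$
- *Step 4.* If the budget is critical, measure the forward and backward experiments derived from $\pi^t$ and from each $\pi_{h,s}$.
- *Step 5.* Enroll each $\pi_{h,s}$.

**Output:** Estimate the value of each $\pi^t$ to accuracy $\epsilon/4$, and return the best.

---

**Theorem 2. (Sample complexity)** *Suppose $C+\rho\ge2d-1$ and $\epsilon,\delta\in(0,1)$. For every alphabet, model and reward function, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses*
$$\tilde O\big(\mathrm{poly}(S,H)\,A^\chi/\epsilon^2\big)$$
*episodes, where $\chi=2$ if $C+\rho=2d-1$ and $\rho\ge1$, and $\chi=1$ otherwise. The polynomial is universal, and $\tilde O$ hides factors polylogarithmic in $SAH/(\epsilon\delta)$.*

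By Theorem 1, the exponents of $A$ and $1/\epsilon$ are optimal in each case. The proof is in Appendix C.

## 5 Discussion and Conclusion

For alphabets with at least four letters, the hardness of partial OSI persists exactly as long as the agent cannot read $2d-1$ sub-states in two consecutive steps. For a budget per episode, the same threshold holds for every alphabet. In particular, $2d-1$ freely placed queries per episode make learning tractable, while $d-1$ queries at each of the $H$ steps do not. Each statement uses the best policy under its own budget as the benchmark.

Several questions remain open. For alphabets with two or three letters, we do not settle the budgets with $C\ge d$ and $C+\rho\le2d-2<C+2\rho$. Algorithm 1 is not computationally efficient, and we have not optimized its dependence on $H$ and $S=|\Sigma|^d$. We also have not determined the optimal regret at the threshold.

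## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- F. Chen, H. Wang, C. Xiong, S. Mei, and Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333, 2023.
- M. Chen, Y. Bai, H. V. Poor, and M. Wang. Efficient RL with impaired observability: Learning to act with delayed and missing state observations. *NeurIPS*, 2023.
- R. Cruz. A calculus for network delay, Part I. *IEEE Transactions on Information Theory*, 1991.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- J. Guo, M. Chen, H. Wang, C. Xiong, M. Wang, and Y. Bai. Sample-efficient learning of POMDPs with multiple observations in hindsight. arXiv:2307.02884, 2023.
- Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
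- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- J. Lee, A. Agarwal, C. Dann, and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.
- Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- H. Nam, S. Fleming, and E. Brunskill. Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes. *NeurIPS*, 2021.
- A. Ryabchenko and W. Mou. Reinforcement learning with action-triggered observations. arXiv:2510.02149, 2025.
- M. Shi, Y. Liang, and N. Shroff. Theoretical hardness and tractability of POMDPs in RL with partial online state information. arXiv:2306.08762, 2023. Revised as *Near-optimal partially observable reinforcement learning with partial online state information*.

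## A More Related Work

The closest work is Shi et al. (2023). Its revised version states the lower bound $\Omega(A^{H-1}/\epsilon^2)$ for each fixed $\tilde d<d$. Ryabchenko and Mou (2025) study state observations triggered by actions, and estimate their features from samples of consecutive states. Guo et al. (2023) allow extra noisy observations in hindsight, under conditions on the emissions. F. Chen et al. (2023) give lower bounds for multi-step revealing POMDPs. Revealing conditions can fail under our budgets: when $\rho=0$, an agent that has spent its queries observes nothing more.

Several of our tools come from earlier work. Rule (1) is the token-bucket constraint of network calculus (Cruz, 1991). The combination lock appears in Krishnamurthy et al. (2016). Hiding its status in a parity is the device of Shi et al., and is also the secret sharing used against probing attacks by Ishai et al. (2003).

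The upper bound uses optimism over plausible models as in Liu et al. (2022), a volume argument in the style of Jiang et al. (2017), and barycentric spanners (Awerbuch and Kleinberg, 2008). Its treatment of poorly explored states follows the explore-or-exploit idea of Kearns and Singh (2002).

## B Proof of Theorem 1

### B.1 States, Transitions and Rewards

A *lock* is specified by a length $n\in\{2,\dots,H\}$ and integers $q_1,q,q_n\in\{0,\dots,d\}$ with $q<d$ and $q_n\ge1$.

In the *four-letter* lock, sub-state $k$ at step $h$ is a pair of signs $(x_{h,k},y_{h,k})$. The *two-letter* lock is the same with every $y_{h,k}$ fixed to $1$. Let $\Omega\subseteq\Sigma$ be the letters used. Other letters never occur. Define
$$\mathrm{out}_1=\prod_{k\le q_1}x_{1,k},\qquad \mathrm{in}_n=\prod_{k\le q_n}x_{n,k},$$
and, for $1<h<n$,
$$\mathrm{in}_h=\prod_{k\le d}x_{h,k},\qquad \mathrm{out}_h=\prod_{k\le q}y_{h,k}\prod_{k>q}x_{h,k}.$$
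The key $\mathrm{in}_h\mathrm{out}_h=\prod_{k\le q}x_{h,k}y_{h,k}$ involves exactly the first $q$ sub-states.

Put $\gamma=10\epsilon\le1/2$, $\gamma_1=\gamma$, and $\gamma_h=1$ for $h>1$. For a password $\theta\in[A]^{n-1}$, the model $P^\theta$ draws $s_1$ uniformly from $\Omega^d$. For $h<n$, it uses
$$P_h^\theta(s'|s,a)=|\Omega|^{-d}\Big(1+\gamma_h\mathbf 1[a=\theta_h]\,\mathrm{out}_h(s)\,\mathrm{in}_{h+1}(s')\Big).\tag{2}$$
This is a distribution because $\mathrm{in}_{h+1}$ has mean zero. States after step $n$ are independent and uniform. In the *null model*, indicated by the subscript $0$, all states are independent and uniform.

The only reward is $r=\mathbf 1\big[I_n\supseteq[q_n],\ \mathrm{in}_n=1\big]$, paid at step $n$.

For $1\le i<j\le n$, define the monomial
$$M_{ij}=\mathrm{out}_i\Big(\prod_{i<h<j}\mathrm{in}_h\mathrm{out}_h\Big)\mathrm{in}_j.$$
Call it *readable* if some feasible query sequence reveals every sub-state on which it depends. Call the lock *sealed* if $M_{1n}$ is readable and no other $M_{ij}$ is.

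### B.2 Sealed Locks Are Hard

**Lemma 1.** *Learning a sealed lock to accuracy $\epsilon$ with probability $2/3$ requires $K\ge A^{n-1}/(1800\epsilon^2)$ episodes.*

*Proof.* **Likelihood ratio.** Fix the transcript of one episode. Its likelihood ratio $L_\theta$ between $P^\theta$ and the null model is the average of
$$\prod_{h<n}\big(1+\gamma_h\mathbf 1[a_h=\theta_h]\,\mathrm{out}_h\mathrm{in}_{h+1}\big)$$
over the unrevealed signs.

Expand this product over subsets of $[n-1]$. Each maximal run $\{i,\dots,j-1\}$ in a subset contributes the monomial $M_{ij}$, and different runs involve different steps. A monomial containing an unrevealed sign averages to zero. Since the lock is sealed, only the empty subset and the full subset can contribute. Hence
$$L_\theta=1+\gamma\,\mathbf 1[a_{1:n-1}=\theta]\;\mathbf 1[M_{1n}\text{ is revealed}]\;M_{1n}.\tag{3}$$

**Near-optimal policies.** Write $M_{1n}=Z\cdot\mathrm{in}_n$. The sign $Z$ depends only on $s_1,\dots,s_{n-1}$, and $p=\Pr_0(Z=1)\ge1/2$. Under the null model, $\mathrm{in}_n$ is a fair sign independent of $(Z,a_{1:n-1})$. By (3),
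$$V^\pi_{P^\theta}=\mathbb E_0^\pi[L_\theta r]\le\frac12+\frac{\gamma p}{2}\Pr\nolimits_0^\pi(a_{1:n-1}=\theta\mid Z=1).$$

Consider the policy that reads $M_{1n}$, plays $\theta_1,\dots,\theta_{n-2}$, and then plays $\theta_{n-1}$ exactly when $Z=1$. Its value is $1/2+\gamma p/2$. Every $\epsilon$-optimal policy therefore satisfies
$$\Pr\nolimits_0^\pi(a_{1:n-1}=\theta\mid Z=1)\ge1-\frac{2\epsilon}{\gamma p}\ge\frac35.$$
It follows that no policy is $\epsilon$-optimal for two passwords.

**Information.** We have $\mathbb E_0L_\theta=1$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. So the one-episode divergence from the null model to $P^\theta$ satisfies
$$\mathbb E_0[-\ln L_\theta]\le\gamma^2\Pr\nolimits_0(a_{1:n-1}=\theta).$$
By the chain rule, the $K$-episode divergences sum over $\theta$ to at most $\gamma^2K$. Pinsker's and Jensen's inequalities bound the success probability, averaged over $\theta$, by
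$$A^{-(n-1)}+\sqrt{\frac{\gamma^2K}{2A^{n-1}}}.$$
The first term is at most $1/2$. For the sum to reach $2/3$, we need $K\ge A^{n-1}/(18\gamma^2)$. ∎

### B.3 Choosing the Lock

**Part (i) with $C<d$.** Use two letters, $n=H$, and $(q_1,q,q_n)=(0,0,1)$. Reading $M_{1n}$ takes one query. Every other $M_{ij}$ requires a full look, which is impossible.

**Part (i) with $C\ge d$.** Here $\rho\le d-2$. Use $n=H$ and
$$(q_1,q,q_n)=(C+\rho-d+1,\ \rho,\ d-1).$$
Note that $1\le q_1\le d-1$. Spending $q_1$ queries at step 1 gives $\ell_2=d-1$, and spending $\rho$ per step maintains this level. So $M_{1n}$ is readable.

While the agent reads keys, its level cannot rise. For $j<n$, reading $M_{1j}$ thus forces $\ell_j\le d-1$. This is too low to read $\mathrm{in}_j$.

Now let $i>1$. In the four-letter lock, $\mathrm{out}_i$ involves $d$ sub-states. Reading it forces $\ell_{i+1}\le C-d+\rho\le d-2$. In the two-letter lock, it involves $d-\rho$ sub-states. Reading it forces $\ell_{i+1}\le C-d+2\rho$, which is at most $d-2$ under the stated hypothesis.

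In both cases $\ell_j\le d-2$ after reading the intervening keys, whereas $\mathrm{in}_j$ needs at least $d-1$ queries. The lock is sealed.

**Part (ii).** Use two letters, $n=3$, and $(q_1,q,q_n)=(d,0,d)$. This pattern is feasible, because it gives $\ell_2=d-1$ and $\ell_3\ge d$. Both $M_{12}$ and $M_{23}$ need $2d$ queries in two consecutive steps, so neither is readable.

**Part (iii).** Use two letters, $n=2$, and $(q_1,q,q_n)=(0,0,1)$.

Lemma 1 now proves all three parts. ∎

## C Proof of Theorem 2

### C.1 Measuring and Guessing

An *experiment* is a policy together with an output computed from its transcript, possibly using extra coins. Let $p_Q$ be the output distribution under model $Q$. To measure the experiment, we compute an estimate $\hat p$ from fresh episodes. We then delete from $\mathcal V$ every $Q$ with $\|p_Q-\hat p\|_1>\eta/2$. The set $\mathcal V$ stays compact. If it becomes empty, the algorithm stops with an arbitrary output.

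**Lemma 2.** *If the output takes at most $Y$ values, then $\tilde O(\min\{Y,HS^2A\}/\eta^2)$ episodes give $\|\hat p-p_P\|_1\le\eta/2$. The dependence on the inverse failure probability is logarithmic.*

*Proof.* The empirical distribution gives the first bound.

For the second, we use the minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6). Given $M$ candidate distributions and $k$ samples, its $\ell_1$ error is at most three times that of the best candidate plus $O(\sqrt{\log(M/\delta')/k})$, with probability $1-\delta'$.

Take the candidates from a grid of models that approximates every row within $\eta/(12H)$ in $\ell_1$. Then $\log M=O(HS^2A\log(HS/\eta))$, and the best candidate has error at most $\eta/12$. ∎

Section C.6 bounds the number of measurements in advance. By a union bound, all measurements and final value estimates succeed with probability $1-\delta$. We assume this from now on. Then $P$ always belongs to $\mathcal V$, and
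$$\|p_Q-p_P\|_1\le\eta\quad\text{for every }Q\in\mathcal V\text{ and every experiment measured so far.}\tag{4}$$

**Lemma 3.** *For every model $Q$, policy $\pi$, and event $E$ determined by $s_1,\dots,s_h$,*
$$\Pr\nolimits_Q^\pi(E)\le\Lambda\max_{\pi'}\Pr\nolimits_Q^{\pi'}(E,\ \text{step }h\text{ is ready}).$$

*Proof.* Order individual sub-state queries by step and then by index. For $0\le k<dH$, let $\pi^{(k)}$ simulate $\pi$ as follows. It makes the first $k$ queries and answers all later ones with independent uniform letters. This is feasible, because it queries no more than the simulated policy.

Consider a trajectory of $\pi$ up to $s_h$ with $N$ queries, and put $k=\max\{N-C',0\}$. Under $\pi^{(k)}$, the same trajectory with all guesses correct has at least $|\Sigma|^{-C'}\ge S^{-2}$ times its original probability.

On that trajectory, step $h$ is ready. Indeed, (1) gives
$$C-\ell_h=\max_{1\le j\le h}\sum_{i=j}^{h-1}(|I_i|-\rho).$$
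Originally each sum is at most $C$. After the last $\min\{N,C'\}$ queries are removed, each sum has either decreased by $C'$ or contains no queries. So each is at most $C-C'$.

Summing over trajectories gives $\sum_k\Pr_Q^{\pi^{(k)}}(E,\text{ ready})\ge S^{-2}\Pr_Q^\pi(E)$. The sum has $dH$ terms. ∎

In any round, Lemma 3 and the definition of $U_h$ imply that every policy $\pi$ satisfies
$$\Pr\nolimits_Q^\pi(G_{h-1},s_h=s)\le\Lambda g_h(s),\qquad \Pr\nolimits_Q^\pi(G_h,s_h=s)\le4\Lambda w_h(s).\tag{5}$$

### C.2 The Experiments

"Follow a policy to step $h$" means follow it through action $a_{h-1}$. If a stated condition fails, the experiment stops querying and outputs $\perp$. Unspecified actions are fixed arbitrarily. We use only experiments that fit within $H$ steps.

**Roll-in experiments.** Enrolling $\sigma$ measures the following for every $h$.

- **(R1)** Follow $\sigma$ to step $h$. If it is ready, take a full look and output $s_h$.
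- **(R2), when $C+\rho\ge2d$.** For each action $a$, continue (R1) by playing $a$ and taking a full look. Output $(s_h,s_{h+1})$.
- **(R2), when the budget is critical.** For each pair of actions $a,b$ and each $I$ with $|I|\le\rho-1$, continue (R1) by playing $a$, querying $I$, playing $b$, and taking a full look. Output $(s_h,o_{h+1},s_{h+2})$.

In the noncritical case, a ready step permits two consecutive full looks. In the critical case, "ready" means level $C$. The levels in (R2) are then $C$, followed by $d-1\ge\rho$, followed by at least $d$. So all these experiments are feasible.

The remaining experiments are used only for critical budgets. The targets defined next are used in the analysis of both cases.

**Targets.** A *target* $(\pi,n,f)$ is a policy run for $n$ steps with a payoff $f(u_n)\in[0,1]$. Each round has the following targets, all with deterministic policies.

- The policy $\pi^t$, with $n=H$ and $f$ equal to the total reward divided by $H$.
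- For each $(h,s)$, the policy that follows $\pi_{h,s}$ to step $h$ and takes a full look if it is ready. Here $n=h$ and $f=\mathbf 1[\text{step }h\text{ is ready},\ s_h=s]$.

**Grafts.** Fix a target, a step $1\le h<n$ and a state $s$. Let
$$E_{h,s}=G_h\cap\{s_h=s,\ \ell_{h+1}\le d-1\}.$$
If $\Pr_Q^\pi(E_{h,s})>0$, let $\nu_{h,s}$ be the law of $u_h$ under $(Q,\pi)$ given $E_{h,s}$. The learner can compute this law.

The *graft* at $(h,s)$ follows $\sigma_{h,s}$ to step $h$ and takes a full look if that step is ready. If it sees $s$, it draws a simulated history $u\sim\nu_{h,s}$ and continues as $\pi$ would after $u$. Otherwise it stops querying. The draw of $u$ is part of its seed.

After the look, the real level is $d-1$, which is at least the simulated level $\ell_{h+1}$. The real levels therefore dominate the simulated ones from then on. In particular, the graft is feasible.

**Forward experiments.** Let $\kappa$ be a target policy or one of its grafts, and let $1\le j<n$. Let $\mathcal H_j$ be the set of histories $u_j$ of $\kappa$ with $\ell_j\ge d$ and $\ell_{j+1}\ge d$. Membership is known before the query at step $j$.

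- **(F1)** Follow $\kappa$ to step $j$. On $\mathcal H_j$, take a full look. Output $(u_j,s_j)$, where $u_j$ is the history that $\kappa$ would have had.
- **(F2)** For each action $b$, follow $\kappa$ through observation $o_j$. On $\mathcal H_j$, play $b$ and take a full look. Output $(u_j,s_{j+1})$.

**Backward experiments.** Call a history $u$ in the support of $\nu_{h,s}$ *low* if $h+1=n$ or $\ell_{h+2}\le d-1$. Call it *rising* otherwise.

For each action $a$ prescribed by some low history, define a *tail* as follows. Draw $u\sim\nu_{h,s}$ conditioned on being low and prescribing $a$. Starting with the query at step $h+1$, continue as $\pi$ would after $u$. Finally, toss a coin $X\in\{0,1\}$ whose mean is $f$ evaluated on the simulated history.

For each tail and each action $b$, measure the following.

- **(B1)** Follow $\sigma_{h,s}$ to step $h$. If it is ready, take a full look. If the state is $s$, play $b$, run the tail, and output $X$.
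- **(B2)** Follow $\sigma_{h,s}$ to step $h$. If it is ready, query nothing and play $b$. Take a full look at step $h+1$, use it to answer the tail's first query, and finish the tail. Output $(s_{h+1},X)$.

Experiment (B1) is feasible for the same reason as the graft. In (B2), the real levels at steps $h+1$ and $h+2$ are $C$ and $d-1$. This suffices because $u$ is low.

### C.3 Step 1: Few Rounds Expose a Large Error

Assume in this subsection that the budget is critical. We attach seminorms on $\mathbb R^S$ to the experiments.

For a forward pair $(\kappa,j)$, let $\alpha_Q(u)$ be the vector with entries $\Pr_Q^\kappa(u_j=u,s_j=s)$. Define
$$N(y)=\sum_{u\in\mathcal H_j}|\langle\alpha_P(u),y\rangle|.$$
This seminorm has *index* $j$. The *error vectors* of a model $Q$ at this index are $(Q_j-P_j)(s'|\cdot,b)$, for all $s'$ and $b$.

For a tail at $(h,s)$, let $\beta_Q(s')$ be the probability under $Q$ that $X=1$ when the tail starts from $s_{h+1}=s'$. Abbreviate $m_Q=m_Q^{\sigma_{h,s}}(h,s)$, and define
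$$N(y)=m_P\,|\langle\beta_P,y\rangle|.$$
This seminorm has index $(h,s)$. The error vectors at this index are $(Q_h-P_h)(\cdot|s,b)$, for all $b$.

Both kinds satisfy $N(y)\le\|y\|_1$.

**Lemma 4.** *After the experiments for a seminorm $N$ are measured, every surviving model $Q'$ has $N(y)\le4\eta$ for all of its error vectors $y$ at that index.*

*Proof.* In the forward case, write
$$\langle\alpha_P,y\rangle=\langle\alpha_P-\alpha_{Q'},Q'_j(s'|\cdot,b)\rangle+\Big(\langle\alpha_{Q'},Q'_j(s'|\cdot,b)\rangle-\langle\alpha_P,P_j(s'|\cdot,b)\rangle\Big).$$
Sum the absolute values over $u\in\mathcal H_j$. By (4) applied to (F1) and (F2), each of the two terms contributes at most $\eta$.

In the backward case, let $v=P_h(\cdot|s,b)$ and $v'=Q'_h(\cdot|s,b)$. Let $\mu_{Q'}(s')$ be the probability under $Q'$ that (B2) outputs the state $s'$. Then $\mu_{Q'}\ge m_{Q'}v'$ entrywise. Applying (4) to (B2), with entrywise products and absolute values, gives
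$$m_{Q'}\langle v',|\beta_P-\beta_{Q'}|\rangle\le\|\mu_{Q'}-\mu_P\|_1+\|\mu_P\beta_P-\mu_{Q'}\beta_{Q'}\|_1\le2\eta.$$
Using (R1) and (B1) as well,
$$m_P|\langle\beta_P,v'-v\rangle|\le|m_P-m_{Q'}|+2\eta+\big|m_{Q'}\langle\beta_{Q'},v'\rangle-m_P\langle\beta_P,v\rangle\big|\le4\eta.\qquad∎$$

Put $\zeta=24S\eta$ and $\iota=\log_2(S/\eta)$. Call a round *surprising* if one of its seminorms exceeds $\zeta$ on an error vector, at the same index, of that round's model $Q$. For noncritical budgets, no round is called surprising.

**Lemma 5.** *At most $2HS^2\iota$ rounds are surprising.*

*Proof.* Fix one of the at most $2HS$ indices. Let $N_t$ be the maximum of its seminorms in round $t$, or zero if there are none. Define the symmetric convex set
$$\mathcal K_t=\{y\in[-1,1]^S:\ N_{t'}(y)\le4\eta\text{ for all }t'<t\}.$$
It contains the cube $[-\eta/S,\eta/S]^S$. By Lemma 4, it also contains the error vectors of the model chosen in round $t$.

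Suppose one of these vectors $y$ has $N_t(y)>\zeta$. Put $\lambda=1/(3S)$. The three sets
$$(1-\lambda)\mathcal K_{t+1}+k\lambda y,\qquad k\in\{-1,0,1\},$$
lie in $\mathcal K_t$. They are disjoint, because an intersection would imply $\lambda N_t(y)\le8\eta$. Hence
$$\mathrm{vol}(\mathcal K_t)\ge3(1-\lambda)^S\,\mathrm{vol}(\mathcal K_{t+1})\ge2\,\mathrm{vol}(\mathcal K_{t+1}).$$
This can happen at most $S\iota$ times for each index. ∎

### C.4 Step 2: A One-Sided Simulation Bound

Put $\xi=240\Lambda H^2S^4\eta$.

**Lemma 6.** *In a round that is not surprising, every target satisfies*
$$\mathbb E_Q^\pi[f\,\mathbf 1_{G_{n-1}}]\le\mathbb E_P^\pi[f]+\xi.$$

*Proof.* We first treat critical budgets. For a function $W$ of $(u_{j+1},s_{j+1})$, write
$$(Q_jW)(u,s)=\sum_{s'}Q_j(s'|s,a(u))\,W(u\circ s',s').$$
Here $a(u)$ is the action of $\pi$ after $u$. The history $u\circ s'$ appends this action, the next query, and its answer on $s'$. For $j=0$, use the initial distribution. Define $P_jW$ in the same way.

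Set $J_n=f$ and $J_j=P_jJ_{j+1}$, so that $J_0=\mathbb E_P^\pi f$.

**Cutting the trajectory.** Call $j\in\{0,\dots,n\}$ a *cut* if $j\in\{0,n\}$ or $\ell_{j+1}\le d-1$. For $j\ge1$, this is determined by $u_{j-1}$. Define $W_j=J_j$ when $j$ is a cut, and $W_j=Q_jW_{j+1}$ otherwise. Put
$$e_h=Q_hW_{h+1}-J_h.$$
All the $J_j$ and $W_j$ take values in $[0,1]$. At a cut $h<n$, the quantity $e_h$ is the conditional expected change in $J$ under $Q$ up to the next cut.

Let $h<\tau$ be consecutive cuts, and let $G_{-1}$ be the sure event. Since $J\ge0$ and the events $G_j$ are decreasing,
$$J_\tau\mathbf 1_{G_{\tau-1}}-J_h\mathbf 1_{G_{h-1}}\le\mathbf 1_{G_h}(J_\tau-J_h).$$
Sum over consecutive cuts and take expectations under $Q$. This gives
$$\mathbb E_Q^\pi[f\mathbf 1_{G_{n-1}}]-\mathbb E_P^\pi f\le e_0+\sum_{h=1}^{n-1}\sum_s\Pr\nolimits_Q^\pi(E_{h,s})\;\mathbb E_{u\sim\nu_{h,s}}[e_h(u,s)].\tag{6}$$

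**Errors between cuts.** Unrolling the definitions from step $i$ gives
$$W_i-J_i=\sum_{j=i}^{n-1}\mathbb E_P\Big[\mathbf 1[\text{no cut in }\{i,\dots,j\}]\,\big((Q_j-P_j)W_{j+1}\big)(u_j,s_j)\ \Big|\ u_i,s_i\Big].\tag{7}$$
The conditional expectation denotes running $\pi$ under $P$ from $(u_i,s_i)$. If $\ell_i\ge d$, the indicator in term $j$ forces $\ell_j\ge d$ and $\ell_{j+1}\ge d$.

Let $y_{a,s'}=(Q_j-P_j)(s'|\cdot,a)$. For fixed $s'$, choose among these vectors a maximum-volume basis of their span. By Cramer's rule, each $y_{a,s'}$ is a combination of at most $S$ basis vectors with coefficients in $[-1,1]$. The round is not surprising, so each of its forward pairs $(\kappa,j)$ satisfies
$$\sum_{u\in\mathcal H_j}\sum_{s'}\max_a|\langle\alpha_P(u),y_{a,s'}\rangle|\le S^2\zeta.\tag{8}$$

**The first piece.** We have
$$e_0=(Q_0-P_0)W_1+P_0(W_1-J_1).$$
The initial measurement bounds the first term by $\eta$. Since $\ell_1\ge d$, equations (7) and (8) with $\kappa=\pi$ bound the second by $HS^2\zeta$. Thus $e_0\le2HS^2\zeta$.

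**The later pieces.** Fix $(h,s)$. Write $\nu=\nu_{h,s}$, $w=w_h(s)$ and $m=m_P^{\sigma_{h,s}}(h,s)$. By (R1), $|w-m|\le\eta$.

If $u$ is low, then $h+1$ is a cut, so $e_h=(Q_h-P_h)J_{h+1}$. Its mean over the low histories prescribing $a$ is $\langle\beta_P,(Q_h-P_h)(\cdot|s,a)\rangle$ for the corresponding tail. The round is not surprising, so
$$m\,\mathbb E_\nu\big[\mathbf 1[u\text{ is low}]\,e_h\big]\le\zeta.\tag{9}$$

If $u$ is rising, then $\ell_{h+1}\le d-1$ and $\ell_{h+2}\ge d$. By (1), $|I_{h+1}|\le\rho-1$. Also,
$$e_h=(Q_hQ_{h+1}-P_hP_{h+1})W_{h+2}+P_hP_{h+1}(W_{h+2}-J_{h+2}).\tag{10}$$

For the first term of (10), fix $u$ and one of the at most $S$ values of $o_{h+1}$. This fixes both actions and the intermediate query. Let $z_Q$ be the vector, indexed by $s_{h+2}$, of joint probabilities of this observation and $s_{h+2}$, starting from $s_h=s$ under $Q$. By (R2),
$$m\|z_Q-z_P\|_1\le|m-w|+\|wz_Q-mz_P\|_1\le2\eta.$$
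So $m$ times the first term is at most $2S\eta$.

For the second term, apply (7) with $i=h+2$. Multiplying by $m$ and summing over rising $u$ with weights $\nu(u)$ turns each summand into an expectation under $P$ and the graft at $(h,s)$. The graft's history determines the simulated history, and its levels dominate the simulated levels. Summand $j$ is therefore supported on the graft's set $\mathcal H_j$. By (8), the total is at most $HS^2\zeta$.

Combining these bounds with (9) and $|e_h|\le1$,
$$w\,\mathbb E_\nu[e_h]\le\eta+\zeta+2S\eta+HS^2\zeta\le2HS^2\zeta.$$
By (5), $\Pr_Q^\pi(E_{h,s})\le4\Lambda w$. So the right side of (6) is at most
$$(1+4\Lambda HS)\cdot2HS^2\zeta\le\xi.$$

**Noncritical budgets.** Declare every step a cut, and drop the level condition from $E_{h,s}$. Then (6) holds with $e_h=(Q_h-P_h)J_{h+1}$. Experiments (R1) and (R2) give
$$w_h(s)\,\|(Q_h-P_h)(\cdot|s,a)\|_1\le2\eta\quad\text{for every }a.$$
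By (5), the right side of (6) is at most $\eta+8\Lambda HS\eta\le\xi$. ∎

### C.5 Step 3: Some Round Finds a Near-Optimal Policy

Consider a round that is not surprising. Suppose that $g=g_h(s)>4\xi$ for some $h$ and some $s\in U_h$. At the start of the round, (R1) gives
$$\max_{\sigma\in\mathcal R}m_P^\sigma(h,s)\le w_h(s)+\eta<g/4+\eta\le3g/8.$$
Lemma 6, applied to the target for $(h,s)$, gives
$$m_P^{\pi_{h,s}}(h,s)\ge g-\xi\ge3g/4.$$
Enrolling $\pi_{h,s}$ therefore at least doubles this maximum and makes it at least $\eta$. This can happen at most $1+\log_2(1/\eta)\le\iota$ times for each $(h,s)$.

Since $T>2HS^2\iota+HS\iota$, Lemma 5 implies that some round $t$ is not surprising and has $g_h(s)\le4\xi$ for all $h$ and all $s\in U_h$. In that round, (5) gives
$$\Pr\nolimits_Q^{\pi^t}(G_{H-1}^c)\le4\Lambda HS\xi.$$
By optimism and Lemma 6,
$$\max_\pi V_P^\pi\le V_Q^{\pi^t}\le V_P^{\pi^t}+H(\xi+4\Lambda HS\xi)\le V_P^{\pi^t}+1200\Lambda^2H^4S^5\eta=V_P^{\pi^t}+\frac\epsilon2.$$
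The final selection loses at most another $\epsilon/2$.

### C.6 Step 4: Counting Episodes

We suppress logarithms and factors polynomial in $S$ and $H$, noting that $2^d\le S$. These factors absorb the numbers of rounds, enrolled policies, targets and grafts. They also absorb $\epsilon/\eta$. The initial measurement, (R1) and the final selection cost $1/\epsilon^2$ episodes.

**Case $C+\rho\ge2d$.** Only (R2) remains. It consists of $A$ experiments, each with at most $S^2+1$ outputs. By Lemma 2, the total is $A/\epsilon^2$.

**Critical case with $\rho\ge1$.** There are $A^2$ experiments of types (R2), (B1) and (B2), each with at most $S^3+1$ outputs. There are $A$ forward experiments, each costing $A/\epsilon^2$ by the second bound in Lemma 2. The total is $A^2/\epsilon^2$.

**Critical case with $\rho=0$.** There are no experiments of type (R2). A deterministic policy makes at most $2d-1$ queries, so it has at most $S^2$ histories at each step. Each $\nu_{h,s}$ therefore has at most $S^2$ support points and gives at most $S^2$ tails.

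Each graft has at most $S^2$ seeds, and hence at most $S^4$ histories at each step. So there are $A$ forward and backward experiments, each with at most $S^5+1$ outputs. The total is $A/\epsilon^2$.

This completes the proof of Theorem 2. ∎
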